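\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\val}{value}
\DeclareMathOperator{\toll}{toll}
\DeclareMathOperator{\select}{select}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\pred}{\rightarrow}
\newcommand{\opcost}{\textnormal{\textsc{Opcost}}}
\newcommand{\tollalg}{\textnormal{\textsc{Toll-Opcost}}}
\newcommand{\samplealg}{\textnormal{\textsc{Sample-Opcost}}}
\newcommand{\preempt}{\textnormal{\textsc{Preempt}}}

\title{Truthful Opportunity Cost Algorithms for\\
Combinatorial Auctions with Known Bundles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Akcoglu, Aspnes, DasGupta, and Kao showed that a maximum weight set of
non-conflicting bids can be approximated in linear time within a factor of
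$\beta$, the directed local independence number of the ordered bid graph.
Their algorithm is not monotone, so no payment rule makes it truthful. We show
that truthfulness can be added to their theorem at the cost of only a
lower-order additive term in the ratio. We assume that each bidder has one bid,
of which only the price is private, and that the ordered bid graph and an
integer $k\ge\max(2,\beta)$ are given. We obtain a deterministic truthful
mechanism with ratio $k+O(\sqrt{k\log k})$, and a universally truthful
randomized mechanism whose ratio in expectation is at most $k+6$, and is
$k+2+o(1)$ for large $k$. Both compute the winners and all payments in a linear
number of arithmetic operations. The best published bound we know of for
deterministic truthful mechanisms on $n$ bids is $O(\beta\log n)$. If in
addition each bid lies in at most $t$ public cardinality constraints,
polynomial-time versions of both mechanisms lose only a further factor of
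$1+t/k$.
\end{abstract}

\section{Introduction}
\label{section-intro}

An auctioneer who sells bundles of objects faces two difficulties. One is
computational: finding the most valuable collection of disjoint bundles is
$NP$-hard. The other is strategic: bidders report what their bundles are worth
only when it pays to do so. The classical Vickrey--Clarke--Groves payments
remove the second difficulty, but they rely on an exact solution to the first.
Lehmann, O'Callaghan, and Shoham \cite{LOS} showed that, for bidders who each
want a single bundle, approximation algorithms can be used instead, provided
that they are \emph{monotone}: a winner who raises her price must still win.

Suppose, for example, that we are leasing the stalls of a market hall. A
florist needs the two stalls by the door, and a furniture dealer needs the
whole east wall. Everyone knows which stalls each merchant needs, but only the
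merchant knows what they are worth to her. We form the \emph{bid graph} $G$,
with a node for each merchant and an edge for each pair whose needs overlap.
We want an independent set of large total value, together with payments under
which no merchant gains by misstating her value. Such a mechanism is called
\emph{truthful}. A randomized mechanism is \emph{universally truthful} if it is
truthful for every outcome of its random choices.

Akcoglu, Aspnes, DasGupta, and Kao \cite{AADK} found a parameter that governs
the computational side of this problem. Order the nodes of $G$, and let $\beta$
be the largest size of an independent set contained in a node together with its
later neighbors. They call $\beta$ the \emph{directed local independence
number}; its minimum over all orders is now known as the inductive independence
number \cite{YB}. Their main theorem is that the linear-time \emph{opportunity
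cost algorithm}, \opcost, returns a $\beta$-approximation to a maximum weight
independent set. To our knowledge this is still the best ratio for general
graphs in terms of $\beta$. For the smaller class of graphs with no induced
$K_{1,k+1}$, where every order has $\beta\le k$, Hajiaghayi and Mittal
\cite{HM} recently obtained ratio $(1/4+o(1))k$. That constant is optimal
unless $NP\subseteq BPP$ \cite{LM,MZ}, so a linear dependence on $\beta$
cannot be avoided.

Less is known on the strategic side. Hoefer, Kesselheim, and V\"ocking
\cite{HKV} pointed out that \opcost\ is not monotone. Using linear programming
and the method of Lavi and Swamy \cite{LS}, they obtained mechanisms whose
ratio in our setting is $O(\beta)$. These are truthful only in expectation,
which requires bidders to be neutral to risk and unaware of the random choices.
Hoefer and Kesselheim \cite{HK} gave a deterministic monotone algorithm with
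ratio $O(\beta\log n)$ for $n$ bids, and singled out the design of good, simple
mechanisms for the stronger notions of truthfulness as a direction for future
work. A better baseline is implicit in work on streaming. The preemptive greedy
algorithm \cite{FKMSZ,McG}, which Chekuri and Quanrud \cite{CQ} analyzed for
the present class of graphs, is easily seen to be monotone and has ratio
$4\beta$ (see Section~\ref{section-ratios}).

In this paper we remove the multiplicative loss altogether. Given the ordered
graph and an integer $k\ge\max(2,\beta)$, we describe in
Section~\ref{section-simple} a deterministic truthful mechanism, \tollalg, with
ratio
\[
k+2\sqrt{k\log_2 k}+O(\sqrt{k}),
\]
and a universally truthful mechanism, \samplealg, whose ratio in expectation is
\[
k+\min\left\{6,\ 2+O\!\left(\frac{\log k}{k}\right)\right\}.
\]
Both run in linear time, including the computation of payments. These ratios
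are not below $\beta$. What we add to the theorem of \cite{AADK} is that, up to
the additive terms shown, its guarantee holds for the bidders' \emph{true}
values when they act in their own interest.

The trouble with \opcost\ is that it charges each bid an opportunity cost
computed from the prices of earlier bids, some of which may go on to win. Both
of our algorithms compute the opportunity costs that they record from the
prices of losers only. The randomized algorithm obtains these prices from a
sample. The deterministic algorithm has no sample, so it must choose whom to
sacrifice as it goes. It keeps several tentative solutions, and lets a new bid
displace earlier ones only in the solution where doing so is cheapest. The
price of an eventual winner then influences later bids only by discouraging a
choice that was not made.

Several ingredients come from earlier work. The two-pass structure and its
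analysis are from \cite{AADK}, which builds on \cite{BD,BBFNS}. Paz and
Schwartzman \cite{PS} and Ghaffari and Wajc \cite{GW} showed that an entry of a
local ratio stack can be dropped once enough later entries have paid for it.
Exponentially growing prices are standard in online packing \cite{AAP}. Setting
prices from a random sample of bidders is due to Goldberg, Hartline, and Wright
\cite{GHW}, and sampling was applied to graphs of bounded inductive
independence by G\"obel et al.\ \cite{GHKSV}. Random power-of-two prices appear
in \cite{BBM}, among other places, and Mu'alem and Nisan \cite{MN} studied when
the best of several monotone algorithms is monotone. Our contribution is the
two pricing schemes, whose analyses keep the coefficient of $\beta$ equal to
one.

Section~\ref{section-applications} gives examples and a consequence for
revenue. Section~\ref{section-budget} extends both mechanisms to overlapping
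unweighted budget constraints, and Section~\ref{section-open} lists some
questions that remain.

\section{Simple combinatorial auctions}
\label{section-simple}

In this section the only constraint is that the winners form an independent
set. We describe the two algorithms and then establish their truthfulness,
approximation ratios, and running times.

\subsection{Opportunity costs and monotonicity}

The bid graph $G=(V,E)$ has $n\ge2$ nodes and a linear order $<$. Both are
public and do not depend on the prices. We write $a\pred u$ if $au\in E$ and
$a<u$; then $a$ is a \emph{predecessor} of $u$, and $u$ is a \emph{successor}
of $a$. We are given an integer $k\ge\max(2,\beta)$, and we may assume that
$k\le n$. Each node $u$ belongs to a different bidder, who reports a weight
$w(u)\ge0$. Her utility is her true value minus her payment if she wins, and
losers pay nothing. For a function $f$ on nodes, $f(X)$ means
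$\sum_{u\in X}f(u)$. Let $\OPT$ be the maximum weight of an independent set. An
algorithm with output $B$ has \emph{ratio} $R$ if $\OPT\le R\cdot\E[w(B)]$ for
all $w$.

We use the following standard characterization.

\begin{lemma}[\cite{Mye,LOS}]
\label{lemma-critical}
A deterministic algorithm for choosing winners can be made truthful by payments
if and only if it is monotone. In that case it suffices to charge each winner
her \emph{critical price}, the infimum of the weights with which she would win
when all other weights are held fixed.
\end{lemma}

For $H\subseteq V$, let $\select(H)$ be the independent set obtained by
scanning $H$ from last to first and taking each node that has no successor
already taken. This set depends on $H$ but not on the weights. The algorithm
\opcost\ computes $\val(u)=w(u)-\sum_{a\pred u}\max(0,\val(a))$ in increasing
order and applies $\select$ to the nodes of nonnegative value.

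To see that \opcost\ is not monotone, take five nodes $v<a<b<x<z$. Join each of
$a,b$ to each of $v,x,z$, and join $v$ to $z$. Let $w(a)=w(b)=4$, $w(x)=7$, and
$w(z)=6$. If $w(v)=1$, the values are $1,3,3,1,-1$ and the winners are $v$ and
$x$. If $w(v)=3$, the values are $3,1,1,5,1$ and the winners are $x$ and $z$.

We will define values differently, but we keep the two halves of the analysis
in \cite{AADK}, in the following form.

\begin{lemma}
\label{lemma-select}
Suppose that the nodes of $H$ have nonnegative values, and that
\[
w(u)\ge\val(u)+\sum_{a\in H,\ a\pred u}\val(a)\qquad\text{for all }u\in H.
\]
Then $w(\select(H))\ge\val(H)$.
\end{lemma}
\begin{proof}
Sum the hypothesis over $u\in\select(H)$. Every node of $H$ is selected or has
a selected successor, so its value appears on the right at least once.
\end{proof}

\begin{lemma}
\label{lemma-cover}
Let $y$ be a nonnegative, possibly random, function on $V$ such that
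\begin{equation}
\label{eqn-cover}
w(u)\le\E\Bigl[k\,y(u)+\sum_{a\pred u}y(a)\Bigr]\qquad\text{for all }u\in V.
\end{equation}
Then $\OPT\le k\E[y(V)]$.
\end{lemma}
\begin{proof}
Sum (\ref{eqn-cover}) over a maximum weight independent set $O$. If $a\in O$,
then $a$ has no successor in $O$, and the coefficient of $y(a)$ is $k$. If
$a\notin O$, the coefficient is the number of successors of $a$ in $O$, which
is at most $\beta\le k$.
\end{proof}

The factor $k$ in front of $y(u)$ is slack that \opcost\ does not use. It
allows us to account for a node while recording only a $1/k$ fraction of its
weight.

\subsection{The toll algorithm}
\label{section-toll}

The algorithm \tollalg\ has integer parameters $M\ge1$ and $r\ge2$. Put
$\eta=M/k$. Each node is either \emph{admitted} or \emph{rejected} when it is
processed. An admitted node $a$ receives a \emph{color} in $\{1,\ldots,M\}$ and
a value $\val(a)\ge0$, neither of which changes later. It also has a count
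$s(a)$ of \emph{strikes}, initially zero. It is \emph{live} while $s(a)<r$, and
is \emph{evicted} when $s(a)$ reaches $r$. The current toll of a live node is
\begin{equation}
\label{eqn-toll}
\toll(a)=
\begin{cases}
2^{s(a)}\val(a)&\text{if $s(a)<r-1$,}\\
2^{s(a)}\val(a)+\eta\,w(a)&\text{if $s(a)=r-1$.}
\end{cases}
\end{equation}
Thus the weight of $a$ enters its toll only when one more strike would evict
it.

\begin{enumerate}
\item[T1] Process the nodes in increasing order. For the current node $u$, let
\[
p(u)=\sum_{\substack{a\pred u\\ a\text{ live}}}\val(a),
\qquad
\tau_c(u)=\sum_{\substack{a\pred u\\ a\text{ live, of color }c}}\toll(a)
\quad(1\le c\le M).
\]
Let $c$ be the smallest color that minimizes $\tau_c(u)$. If
$w(u)\le p(u)+\tau_c(u)$, reject $u$. Otherwise admit $u$ with color $c$ and
$\val(u)=\tau_c(u)$, and give one strike to each live predecessor of $u$ of
color $c$.

\item[T2] Let $H$ be the set of nodes that are live at the end. Scan $H$ from
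last to first, and give each node the smallest \emph{shade} in
$\{1,\ldots,r\}$ not given to any of its successors in $H$ of the same color.
Let $B_{c,j}$ be the set of nodes of $H$ with color $c$ and shade $j$, and let
$B_0=\select(H)$.

\item[T3] Return the heaviest of the $rM+1$ \emph{candidates} $B_0$ and
$B_{c,j}$, breaking ties by a fixed order on their indices.
\end{enumerate}

A node of $H$ was struck by each of its admitted successors of the same color,
so it has at most $r-1$ of them. Hence a shade is always available in step T2.
Every candidate is independent, and the sets $B_{c,j}$ partition $H$.

\subsection{The sampling algorithm}
\label{section-sample}

The second algorithm uses a version of the preemptive greedy algorithm as a
subroutine. Given $U\subseteq V$ and $K>1$, the procedure $\preempt(U)$ scans
$U$ in increasing order. It admits a node if its weight exceeds $K$ times the
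total weight of its admitted predecessors. The \emph{survivors} are the
admitted nodes that have no admitted successor. They form an independent set.

\begin{lemma}
\label{lemma-preempt}
If $\preempt(U)$ admits the set $A$ and has survivors $S$, then
$w(A)\le\frac{K}{K-1}\,w(S)$.
\end{lemma}
\begin{proof}
Each node of $A\setminus S$ is a predecessor of an admitted node. Therefore
\[
w(A\setminus S)\le\sum_{u\in A}\ \sum_{a\in A,\ a\pred u}w(a)\le w(A)/K.
\qedhere
\]
\end{proof}

The algorithm \samplealg\ has an integer parameter $L$ with $1\le L<k$ and
$2^{L+1}>k-L$. Put
\[
q=\frac{k-L}{2k},\qquad
\lambda=\frac1{qk},\qquad
K=\lambda2^L=\frac{2^{L+1}}{k-L}>1 .
\]

\begin{enumerate}
\item[S1] Independently give each node a \emph{role}. It is a \emph{sample}
with probability $q$, a \emph{contender} with probability $q$, and a node of
\emph{level} $j$ with probability $1/k$ for each $j=0,\ldots,L-1$.

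\item[S2] Run \preempt\ on the samples, and let $A'$ be the admitted set. For
every $u\in V$ define the \emph{reference price}
$\rho(u)=\sum_{a\in A',\,a\pred u}w(a)$.

\item[S3] Starting with $H=\emptyset$, process the nodes that have levels in
increasing order of $<$. For a node $u$ of level $j$, let
$p(u)=\sum_{a\in H,\,a\pred u}\val(a)$. If $w(u)>p(u)+\lambda2^j\rho(u)$, add
$u$ to $H$ with $\val(u)=\lambda2^j\rho(u)$. At the end, let $B_0=\select(H)$.

\item[S4] Run \preempt\ on the contenders, and let $B_1$ be the set of
survivors. Return the heavier of the candidates $B_0$ and $B_1$, preferring
$B_0$ in a tie.
\end{enumerate}

\subsection{Truthfulness}
\label{section-truthful}

By the \emph{decisions} of a run we mean which nodes are admitted, the colors
they receive (if any), and which candidate is returned.

\begin{theorem}
\label{theorem-truthful}
In \tollalg, and in \samplealg\ with any fixed roles, raising the weight of a
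winner changes no decision and no value. Consequently, with critical prices as
payments, \tollalg\ is truthful and \samplealg\ is universally truthful.
\end{theorem}
\begin{proof}
Let $v$ be a winner, and raise $w(v)$ by $\Delta>0$.

For \tollalg, we show by induction along the order that the two runs have the
same admitted nodes, colors, values, and strikes. They agree before $v$ is
processed. The numbers $p(v)$ and $\tau_c(v)$ do not involve $w(v)$, so $v$ is
again admitted, with the same color and value.

Now consider a later node $u$. By induction $p(u)$ is unchanged. By
(\ref{eqn-toll}), so is each $\tau_c(u)$, unless $v\pred u$, the node $v$ has
$r-1$ strikes, and $c$ is the color of $v$. In that case $\tau_c(u)$ increases.
So if $u$ was rejected in the original run, it is rejected again. If $u$ was
admitted with color $c$, then $\tau_c(u)$ did not increase, since otherwise $u$
would have evicted the winner $v$ in the original run. Thus $c$ is still the
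smallest minimizing color, and $u$ is admitted with the same value and strikes
the same nodes. This completes the induction.

Step T2 does not look at weights, so the candidates are the same sets. The
candidate originally returned gains $\Delta$, and every other candidate gains
$0$ or $\Delta$. Hence the same candidate is returned.

For \samplealg, a winner is never a sample, so step S2 is unaffected. If $v$
has a level, then before the final comparison $w(v)$ is used only in the test
that adds $v$ to $H$, which it still passes. If $v$ is a contender, it is a
survivor. It is admitted again, and the only other tests that involve $w(v)$
are those of its successors among the contenders. All of these were rejected,
and their thresholds only rise. In both cases the candidates are unchanged, and
only the one originally returned gains weight.

Both algorithms are therefore monotone, and Lemma~\ref{lemma-critical} applies.
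\end{proof}

\subsection{Approximation ratios}
\label{section-ratios}

We first justify the baseline mentioned in the introduction. By the argument
just given for contenders, returning the survivors of $\preempt(V)$ is
monotone. Take $K=2$, and let $y=2w$ on admitted nodes and $y=0$ elsewhere.
Lemma~\ref{lemma-cover}, whose proof is valid with $\beta$ in place of $k$, and
Lemma~\ref{lemma-preempt} then give ratio $4\beta$.

\begin{theorem}
\label{theorem-toll}
For every ordered graph with $\beta\le k$, \tollalg\ has ratio
\begin{equation}
\label{eqn-RT}
R_T=k\left(1+\frac2M\right)\left(1+\frac1{2^r-2}\right)+rM .
\end{equation}
With $r=2+\lceil\frac12\log_2k\rceil$ and $M=\lceil\sqrt{2k/r}\,\rceil$, this
is at most $k+2\sqrt{k\log_2k}+O(\sqrt k)$.
\end{theorem}
\begin{proof}
Let $A$ be the set of all admitted nodes, $D=A\setminus H$ the set of evicted
nodes, and $B$ the output. Write $\Phi=\val(A)$. In this proof $s(a)$ denotes
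the final number of strikes of $a$.

The value of an admitted node is the sum of the tolls of the nodes that it
strikes. The tolls of a node $a$, summed over all the occasions on which it is
struck, come to $(2^{s(a)}-1)\val(a)$, plus $\eta\,w(a)$ if $a$ is evicted.
Hence
\begin{equation}
\label{eqn-collected}
\sum_{a\in A}\bigl(2^{s(a)}-1\bigr)\val(a)+\eta\,w(D)\le\Phi .
\end{equation}
(Equality holds here, but we use only the inequality.)

We begin with two lower bounds on $w(B)$. An evicted node has $r$ strikes, so
(\ref{eqn-collected}) gives $\val(D)\le\Phi/(2^r-1)$, and therefore
$\val(H)\ge\Phi\,(2^r-2)/(2^r-1)$. Each $u\in H$ satisfies
$w(u)>p(u)+\val(u)$, and all its predecessors in $H$ were live when it was
processed. So Lemma~\ref{lemma-select} gives $w(B_0)\ge\val(H)$. Also, $H$ is
the union of $rM$ candidates. Thus
\begin{equation}
\label{eqn-lower}
\Phi\le\left(1+\frac1{2^r-2}\right)w(B),\qquad w(H)\le rM\,w(B).
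\end{equation}

Next we bound $\OPT$. For $a\in A$ let
\[
T(a)=2^{s(a)}\val(a)+\eta\,w(a),\qquad y(a)=\val(a)+\frac{T(a)}{M},
\]
and let $y=0$ outside $A$. The toll of $a$ never exceeds $T(a)$. We check
(\ref{eqn-cover}). If $u$ is admitted, then $k\,y(u)\ge k\eta\,w(u)/M=w(u)$. If
$u$ is rejected, then
\[
w(u)\le p(u)+\min_c\tau_c(u)
\le p(u)+\frac1M\sum_{c=1}^M\tau_c(u)
\le\sum_{a\pred u}y(a),
\]
since each live predecessor contributes to exactly one of the sums
$\tau_c(u)$. By Lemma~\ref{lemma-cover}, $\OPT\le k\,y(V)$.

Finally, (\ref{eqn-collected}) gives
\[
T(A)=\Phi+\Bigl[\sum_{a\in A}\bigl(2^{s(a)}-1\bigr)\val(a)+\eta\,w(D)\Bigr]
+\eta\,w(H)\le2\Phi+\eta\,w(H).
\]
Using $k\eta=M$ and then (\ref{eqn-lower}), we obtain
\begin{equation}
\label{eqn-toll-total}
k\,y(V)=k\Phi+\frac kM\,T(A)
\le k\left(1+\frac2M\right)\Phi+w(H)\le R_T\,w(B).
\end{equation}

For the stated parameters we have $2k/M\le\sqrt{2kr}$ and
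$rM\le\sqrt{2kr}+r$. We also have $1+2/M\le3$ and $2^r-2\ge2\sqrt k$. So
\[
R_T\le k+2\sqrt{2kr}+\tfrac32\sqrt k+r,
\]
and the last claim follows from $2r\le\log_2k+6$.
\end{proof}

\begin{theorem}
\label{theorem-sample}
For every ordered graph with $\beta\le k$, \samplealg\ has ratio
\begin{equation}
\label{eqn-RS}
R_S=k+\frac{K}{q(K-1)} .
\end{equation}
With $L=\lfloor k/2\rfloor$ this is at most $k+6$ for every $k\ge2$. With
$L=\lceil2\log_2k\rceil$ and $k$ large, it is $k+2+O((\log k)/k)$.
\end{theorem}
\begin{proof}
Let $y(a)=\val(a)$ for $a\in H$, let $y(a)=\lambda\,w(a)$ for $a\in A'$, and
let $y=0$ elsewhere. The sets $H$ and $A'$ are disjoint. Define
$p(u)=\sum_{a\in H,\,a\pred u}\val(a)$ for every node $u$, whatever its role.
Then
\[
\sum_{a\pred u}y(a)=p(u)+\lambda\rho(u).
\]

Fix $u$, and let $\E_u$ denote expectation conditional on the roles of all
nodes before $u$. These roles determine $p(u)$ and $\rho(u)$, and they are
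independent of the role of $u$. We claim that
\begin{equation}
\label{eqn-claim}
w(u)\le p(u)+\lambda\rho(u)+k\E_u[y(u)] .
\end{equation}
There are two cases.

If $w(u)>K\rho(u)$, then $u$ joins $A'$ whenever it is a sample. So
$k\E_u[y(u)]\ge kq\lambda\,w(u)=w(u)$.

Otherwise let $d=w(u)-p(u)$, so that $d\le K\rho(u)=\lambda2^L\rho(u)$. If
$d\le\lambda\rho(u)$, then (\ref{eqn-claim}) is immediate. If not, there is a
$J\in\{0,\ldots,L-1\}$ with
$\lambda2^J\rho(u)<d\le\lambda2^{J+1}\rho(u)$. The node $u$ joins $H$ whenever
it has a level $j\le J$, and each level has probability $1/k$. Hence
\[
k\E_u[y(u)]\ge\sum_{j=0}^J\lambda2^j\rho(u)
=\lambda\bigl(2^{J+1}-1\bigr)\rho(u)\ge d-\lambda\rho(u).
\]
This proves (\ref{eqn-claim}). Taking expectations gives (\ref{eqn-cover}), so
$\OPT\le k\E[y(V)]$.

Let $A''$ be the set admitted by \preempt\ in step S4. The set of samples and
the set of contenders have the same distribution, so $\E[w(A')]=\E[w(A'')]$. By
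Lemmas~\ref{lemma-select} and~\ref{lemma-preempt}, the output $B$ satisfies
\begin{equation}
\label{eqn-sample-total}
\begin{split}
k\E[y(V)]&=k\E[\val(H)]+\frac1q\E[w(A'')]\\
&\le k\E[w(B_0)]+\frac{K}{q(K-1)}\E[w(B_1)]\le R_S\E[w(B)].
\end{split}
\end{equation}

It remains to evaluate $R_S$. Let $L=\lfloor k/2\rfloor$, so that $q\ge1/4$. If
$k$ is even then $K=2^{L+1}/L\ge4$, and if $k\ge7$ is odd then
$K=2^{L+1}/(L+1)\ge4$. In these cases $R_S\le k+16/3$. For $k=3$ we have
$q=1/3$ and $K=2$, so $R_S=k+6$. For $k=5$ we have $q=3/10$ and $K=8/3$, so
$R_S=k+16/3$. If instead $L=\lceil2\log_2k\rceil$ and $k$ is large, then
$K\ge2k$ and $1/q=2+O((\log k)/k)$, which gives the last claim.
\end{proof}

\subsection{Running time}
\label{section-time}

We count an arithmetic operation, a comparison, or the drawing of a uniform
integer from $\{1,\ldots,2k\}$ as one step. For integer weights the numbers
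involved have polynomial length: a node's value is at most its weight, and is a
multiple of $1/k$ in \tollalg\ and of $1/(k-L)$ in \samplealg.

\begin{theorem}
\label{theorem-time}
With the parameters of Theorems~\ref{theorem-toll} and~\ref{theorem-sample},
both mechanisms compute the winners and all critical prices in $O(|V|+|E|)$
steps.
\end{theorem}
\begin{proof}
Since $k\le n$, tables of size $rM$ or $L$ can be set up in $O(n)$ steps.
Suppose that $u$ has $d$ predecessors. In step T1, one scan of them yields
$p(u)$ and every nonzero $\tau_c(u)$. If $M>d$, one of the first $d+1$ colors
has $\tau_c(u)=0$. So at most $d+1$ colors need to be compared, and $u$ is
processed in $O(d+1)$ steps. Likewise, a node with $d$ successors gets its
shade in $O(d+1)$ steps. Every other part of either algorithm examines each
node and edge a constant number of times.

To find the critical price of a winner $v$, suppose that $w(v)$ is lowered by
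$\Delta$. If no decision changes, then $v$ still wins. Conversely, if $v$ still
wins, then Theorem~\ref{theorem-truthful}, applied to the lower weight, shows
that no decision has changed. So the critical price is $w(v)-\Delta^*$, where
$\Delta^*$ is the supremum of the decreases that change no decision.

As long as no decision changes, no value changes either. For \tollalg, the
number $\Delta^*$ is therefore the least of the following margins, all taken
from the original run:
\begin{enumerate}
\item $w(v)-p(v)-\val(v)$.
\item For each successor $u$ processed while $v$ had $r-1$ strikes, with $c$
the color of $v$: the number $(p(u)+\tau_c(u)-w(u))/\eta$ if $u$ was rejected,
and $(\tau_c(u)-\val(u))/\eta$ if $u$ was admitted.
\item $w(B)-w(B')$, where $B$ is the output and $B'$ is a heaviest candidate
not containing $v$.
\end{enumerate}
There is at most one margin of the second kind for each edge, and it can be
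recorded in step T1. The node $v$ lies in at most two candidates, so $B'$ can
be found among the three heaviest.

For \samplealg, the margins are the amount by which $v$ passed its own
admission test and the difference between the weights of the two candidates. If
$v$ is a contender, there is also a margin $(\theta(u)-w(u))/K$ for each
successor $u$ that is a contender, where $\theta(u)$ is the threshold that $u$
failed to exceed. Again there are $O(|V|+|E|)$ margins in all.
\end{proof}

\section{Applications}
\label{section-applications}

\subsection{Examples}

The orders constructed in \cite{AADK} from the structure of the bundles do not
depend on the prices, so they can be used in our mechanisms.

\begin{enumerate}
\item Suppose that the bundles are connected subsets of an object graph, given
with a tree decomposition of width $h\ge2$. An order with $\beta\le h+1$ can be
found in linear time \cite{AADK}. We obtain ratio $h+O(\sqrt{h\log h})$
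deterministically and $h+7$ with randomization, however large the bundles are.

\item Suppose that the bundles are rectangles of height at most $h\ge2$ in a
grid. Ordering them by their right sides gives $\beta\le h$ \cite{AADK}, and
the ratios are $h+O(\sqrt{h\log h})$ and $h+6$.

\item Intersection graphs of pseudo-disks have an order with $\beta\le156$
\cite{Pin}. Given such an order, \samplealg\ with $k=156$ and $L=12$ has ratio
less than $159$.
\end{enumerate}

\subsection{Revenue}

In \cite{AADK} winners pay what they bid, so the weight of the solution is the
revenue. In a truthful mechanism the weight is the total value to the winners,
and the revenue may be smaller. When the values come from known distributions,
the standard reduction of Myerson \cite{Mye} restores a revenue guarantee.

\begin{corollary}
Suppose that the bidders' values are independent, and that the value of $v$ has
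a known distribution function $F_v$ with a positive continuous density $f_v$ on
a bounded interval $[0,h_v]$. Suppose also that
$\varphi_v(x)=x-(1-F_v(x))/f_v(x)$ is nondecreasing. Run either algorithm on
the weights $\max(0,\varphi_v(x_v))$, where $x_v$ is the report of $v$, and
charge each winner the infimum of her winning reports. The resulting mechanism
is truthful (universally, in the randomized case). Its expected revenue is
within a factor of $R_T$, respectively $R_S$, of that of any truthful mechanism
in which a bidder of value zero pays nothing.
\end{corollary}
\begin{proof}
The weights are nondecreasing in the reports, so the rule is monotone. Myerson
showed that, in a truthful mechanism in which a bidder of value zero pays
nothing, the expected revenue equals the expected sum of $\varphi_v(x_v)$ over
the winners. This is at most $\E[\OPT]$ for the weights above. Neither
algorithm admits a node of weight zero, so for our mechanisms the sum equals
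the weight of the output. Now apply Theorem~\ref{theorem-toll}
or~\ref{theorem-sample}.
\end{proof}

\section{Auctions with budget constraints}
\label{section-budget}

Suppose now that we are also given public groups $S_1,\ldots,S_g\subseteq V$
and integers $b_i$ with $1\le b_i\le|S_i|$, and that each node lies in at most
$t$ groups. A set of bids is \emph{feasible} if it is independent and contains
at most $b_i$ nodes of each $S_i$. These are the overlapping unweighted budget
constraints of \cite{AADK}, where ratio $\beta+t$ is obtained without regard to
truthfulness. We still assume that each bid has its own bidder. A group might
consist, for instance, of all the merchants who need one of $b_i$ identical
refrigerators.

We divide group $S_i$ into $b_i$ \emph{slots}. A \emph{placement} of a node $u$
is a choice of one slot in each group that contains $u$. Each admitted node
keeps the placement with which it was admitted, and admitted nodes that share a
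slot are treated as adjacent. Call the resulting ordered graph on the admitted
nodes $G^*$. Every independent set of $G^*$ is feasible.

The \emph{rivals} of $u$ under a placement are its admitted predecessors in
$G$, together with the earlier admitted nodes in each of the chosen slots. We
list rivals with repetition, so a node that qualifies in several ways appears
several times. The algorithms change as follows.

\begin{itemize}
\item In \tollalg, the \emph{price} of a color $c$ and a placement is the sum
of the values of the live rivals plus the sum of the tolls of the live rivals
of color $c$. The node $u$ takes the cheapest pair and is admitted if $w(u)$
exceeds its price. Its value is then the second sum, and each distinct live
rival of color $c$ gets one strike. Steps T2 and T3 are carried out in $G^*$.

\item In \samplealg, each of steps S2, S3, and S4 has its own slots and its own
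graph $G^*$. In \preempt, a node takes the placement that minimizes the total
weight of its rivals, and is admitted if its weight exceeds $K$ times this
minimum. For every node $u$, the reference price $\rho(u)$ is this minimum with
respect to the samples admitted before $u$. In step S3, a node $u$ takes the
placement that minimizes the total value of its rivals in $H$, and $p(u)$ is
that minimum. Survivors and $\select$ are defined using $G^*$.
\end{itemize}

All ties are broken lexicographically, with the color first.

\begin{theorem}
\label{theorem-budget}
Given an ordered bid graph, an integer $k\ge\max(2,\beta)$, and public
unweighted budget constraints with each bid in at most $t$ groups,
\begin{enumerate}
\item with critical prices, the modified \tollalg\ is truthful and the modified
\samplealg\ is universally truthful;
\item their ratios with respect to the heaviest feasible set are $(1+t/k)R_T$
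and $(1+t/k)R_S$;
\item with the parameters of Section~\ref{section-ratios}, both run in
polynomial time.
\end{enumerate}
\end{theorem}
\begin{proof}
For the first claim we repeat the induction of
Theorem~\ref{theorem-truthful}. A node's choice of color and placement does not
depend on its own weight. In \tollalg, raising the weight of a winner $v$
increases the price of a pair only if admitting a node with that pair would
evict $v$, and it changes no other price. No admitted node chose such a pair.
So every admitted node makes the same choice at the same price, and every
rejected node is rejected again. In \preempt, a survivor is not a rival of any
admitted node under that node's chosen placement, so the same reasoning
applies. In step S3 a node's weight is used only in its own test. The
candidates are therefore unchanged, and the same one is returned.

For the second claim, define for $a<u$
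\[
\kappa(a,u)=\mathbf{1}[a\pred u]+\sum_{i:\ a,u\in S_i}\frac1{b_i},
\]
where $\pred$ refers to $G$. If $a$ has been admitted, then $\kappa(a,u)$ is
the average number of times that $a$ appears among the rivals of $u$, taken
over all placements of $u$. Define $y$ as in the proof of
Theorem~\ref{theorem-toll} or~\ref{theorem-sample}. We show that
\begin{equation}
\label{eqn-cover-budget}
w(u)\le\E\Bigl[k\,y(u)+\sum_{a<u}\kappa(a,u)\,y(a)\Bigr]
\qquad\text{for all }u\in V.
\end{equation}
In \tollalg, an admitted node has $w(u)\le k\,y(u)$ as before. The weight of a
rejected node is at most the average price over all colors and placements,
which is
\[
\sum_{a\text{ live}}\kappa(a,u)\left(\val(a)+\frac{\toll(a)}M\right)
\le\sum_{a<u}\kappa(a,u)\,y(a).
\]
In \samplealg, define $p(u)$ by the minimum above for every node $u$. The
numbers $p(u)$ and $\rho(u)$ are still determined by the roles of earlier
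nodes, and the admission tests in steps S2 and S3 have the same form in terms
of them. So (\ref{eqn-claim}) holds. Since a minimum is at most an average,
$p(u)+\lambda\rho(u)\le\sum_{a<u}\kappa(a,u)\,y(a)$. This proves
(\ref{eqn-cover-budget}) in both cases.

Sum (\ref{eqn-cover-budget}) over a feasible set $O$. As in
Lemma~\ref{lemma-cover}, the term $k\,y(u)$ and the edges of $G$ together
contribute at most $k$ to the coefficient of each $y(a)$. Each group containing
$a$ contributes at most $|O\cap S_i|/b_i\le1$. Hence $w(O)\le(k+t)\E[y(V)]$.

The bounds (\ref{eqn-toll-total}) and (\ref{eqn-sample-total}) on $k\E[y(V)]$
remain valid. Inequality (\ref{eqn-collected}) holds because each strike adds
the toll of the struck node to the new value at least once. A live node still
has at most $r-1$ successors of its own color in $G^*$. Finally, every
predecessor in $G^*$ of an admitted node appears among its rivals at least
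once, so Lemmas~\ref{lemma-select} and~\ref{lemma-preempt} apply in $G^*$.
Multiplying the two bounds by $1+t/k$ proves the second claim.

For the third claim, note that once the color is fixed, each quantity being
minimized is a constant plus one term for each group containing $u$. So the
best slot can be found separately in each group. Critical prices are found as
in Theorem~\ref{theorem-time}. For each later decision, the margin is computed
against the cheapest alternative in which the winner's weight is counted
exactly $j$ times, for $j=1,\ldots,t+1$. That alternative is found by dynamic
programming over the groups containing the node being processed.
\end{proof}

In particular, if $\beta$ is known and $t\le n$, then taking
$k=\max(2,\beta,\lceil\sqrt t\,\rceil)$ gives a deterministic truthful
mechanism with ratio $(1+o(1))(\beta+t)$ as $\beta+t\to\infty$.

\section{Further Research}
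\label{section-open}

We do not know whether the additive terms are necessary. Is there a monotone
polynomial-time algorithm with ratio exactly $\beta$? We cannot answer this
even for $\beta=2$. For such small $\beta$, the bound $4\beta$ for the
preemptive greedy algorithm is better than (\ref{eqn-RT}). A first step would
be a deterministic mechanism with ratio $\beta+O(1)$.

Our proofs also need the bundles to be public. A bidder who could misreport her
bundle might change both her neighbors and her place in the order, and a bidder
with several bids could use one of them to influence the price of another. It
would be interesting to know for which object graphs these manipulations can be
prevented at a comparable cost.

\end{document}
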